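# Matrix Denoising with Growing Rank: Beating the Spectral Estimator Is as Hard as ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral estimators, which keep the eigenvectors of a noisy matrix and shrink its eigenvalues, are Bayes-optimal when the signal is rotationally invariant. When the signal has independent non-Gaussian factors and fixed rank, efficient algorithms can do strictly better. Whether this remains possible at large rank is an open problem. We show that any constant improvement would break the conjectured computational barrier of independent component analysis (ICA).

More precisely, let $Y=\theta XX^\top/N+W$, where $X\in\mathbb R^{N\times M}$ has i.i.d. non-Gaussian entries, $W$ is Gaussian noise and $1\ll M=O(N)$. Given black-box access to any estimator whose mean squared error is below the spectral error by a constant, we solve $M$-dimensional ICA in polynomial time from $O(N)$ samples. At extensive rank this is a linear number of samples, whereas the best known efficient algorithms need about $M^2$ for symmetric sources with nonzero kurtosis. Hence, unless ICA can be solved efficiently from linearly many samples, the spectral error is the exact limit of polynomial-time denoising at extensive rank, at every signal-to-noise ratio.

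## 1 Introduction

A basic task in unsupervised learning is to recover a factorized matrix from a noisy copy of it. The standard model is the spiked Wigner model $Y=\theta XX^\top/N+W$, in which $X\in\mathbb R^{N\times M}$ has i.i.d. entries drawn from a prior $\nu$. For fixed $M$ it is well understood. In rank one, approximate message passing (AMP) exploits the prior to improve on principal component analysis [MV21], and there is strong evidence that AMP is the best efficient method [FJSW26].

Much less is known when $M$ grows with $N$. The benchmark is the spectral, or rotationally invariant, estimator of [BABP16]. It is optimal for Gaussian $\nu$ [MKMZ22, PBM24], but it uses only the first two moments of the prior. For other priors there are several predictions. In [PBM24], an efficient variant of AMP is conjectured to attain the rank-one error at every rank $M=N^a$ with $a<1$. For $M\asymp N$, [Sem24] conjectures that the spectral estimator is optimal, at least among polynomials of bounded degree. The simulations of [BCKO24] suggest that better denoising is possible at high signal-to-noise ratio, but is algorithmically hard. The common question is whether a polynomial-time estimator can beat the spectral one at large rank.

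There are two tasks one can attach to this model. *Denoising* asks for $XX^\top$, and *factorization* asks for the columns of $X$. Factorization is believed to be hard even without noise. Indeed, knowing $XX^\top$ amounts to knowing the rows of $X$ up to a common rotation, and finding this rotation is ICA in dimension $M$ with $N$ samples. For sources with nonzero kurtosis, order $M$ samples suffice statistically, while efficient algorithms appear to need order $M^2$ [AY25].

On its face, this says little about denoising. A denoiser never has to name a column of $X$, and its input and output are both unchanged by the rotation. It might gain a small constant over the spectral estimator without learning anything about the individual columns. We prove that this cannot happen.

**Theorem 1.1** (Informal version of Theorem 2.2). *Let $\nu$ be sub-Gaussian but not Gaussian, let $\theta>0$, and let $1\ll M=O(N)$. If an estimator $f$ beats the spectral error by a constant, then $M$-dimensional ICA with source distribution $\nu$ can be solved from $O(N)$ samples, in polynomial time and with polynomially many calls to $f$.*

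The reduction is unconditional. The lower bound on efficient denoising that follows from it (Corollary 2.3) assumes the hardness of ICA.

**Organization.** Section 2 gives the model, the reduction and the main theorem. Section 3 explains the mechanism informally for smooth priors, and Section 4 states the lemmas that make it rigorous for all priors. Section 5 discusses limitations. The proofs are in Appendices A–D, and Appendix E gives evidence for the hardness assumption.

### 1.1 Related work

The closest works are [Sem24] and [BCKO24]. The first identifies the optimal bounded-degree polynomial denoisers for orthogonally invariant signals. For i.i.d. factors it verifies its conjecture in degree two and examines degree three. The second supports algorithmic hardness by simulations. Our theorem covers arbitrary estimators, and it treats sublinear and extensive rank together.

For slowly growing rank, [BKR24] proves that the information-theoretic limits agree with those of rank one. On the computational side, [Li26] gives low-degree evidence against weak recovery below the spectral threshold, also for growing rank. Average-case reductions have located many computational thresholds [BB20]. We know of no earlier reduction that determines the error of efficient denoising at growing rank.

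We use several existing techniques. Turning a weak predictor into a search algorithm, by querying it on re-randomized inputs and reading off its Fourier coefficients, goes back to [GL89]. Hermite coefficients are converted into tensor decomposition problems in, for example, [GLM18]. Our decomposition step adapts the random contractions of [MSS16] and the spectral truncation of [SS17]. The last step uses reweighted covariance matrices, as in [GVX14]. Lemma 2.1 is a weak form of known facts about eigenvector overlaps [BN11, BABP16, CEHK23], and we include a proof.

### 1.2 Our contributions

- We reduce ICA with $O(N)$ samples to beating the spectral error by any constant. Assuming ICA is hard, this determines the optimal error of polynomial-time denoising at extensive rank and at large sublinear rank.
- We show that every estimator that beats the spectral error yields a Hermite tensor of order at least three that is aligned with the individual factors (Lemmas 4.1 and 4.2). No smoothness is required of the estimator or of the prior.

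## 2 Setup and main result

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a matrix $V$, the vector $V_i$ is its $i$-th row. Constants $c,C>0$ do not depend on $N$ and may change between lines. $\mathrm{He}_l$ is the monic Hermite polynomial of degree $l$. The Hermite tensor of $\mathcal N(0,\Sigma)$ is $H_l(\xi;\Sigma)=\mathbb E_{\xi'\sim\mathcal N(0,\Sigma)}(\xi+\mathrm i\xi')^{\otimes l}$. Algorithms use real arithmetic, and may sample Gaussians and compute eigendecompositions in polynomial time.

### 2.1 The denoising problem and the spectral estimator

We observe
$$Y=\theta S+W,\qquad S=XX^\top/N .$$
Here $W$ is an independent GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it.

**Assumption 1** (Prior and scaling).

(a) The entries of $X\in\mathbb R^{N\times M}$ are i.i.d. from a fixed sub-Gaussian law $\nu\ne\mathcal N(0,1)$ with mean $0$ and variance $1$.

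(b) $\theta>0$ is fixed, $M\to\infty$, and $M/N\to\alpha\in[0,\infty)$.

Let $L\ge3$ be the order of the first moment of $\nu$ that differs from the Gaussian one, and let $\kappa\neq0$ be the difference. Fix $C_0$ such that $\mathbb P(\|S\|>C_0)\le 2e^{-N}$. The error of an estimator $f$ is
$$\mathrm{MSE}(f)=\tfrac1M\,\mathbb E\|f(Y)-S\|_F^2 .$$
If $f$ is randomized, we regard its seed as part of $Y$.

When $\alpha>0$, let $\rho$ be the limiting spectral density of $Y$ and $G(z)=\int\rho(t)(z-t)^{-1}dt$. On the real line, $G$ denotes the limit from above. Put $q=(1-\theta^{-2})_+$ and $\zeta=\theta+1/\theta$. The *spectral error* [MKMZ22, PBM24] is
$$\mathsf E_{\rm spec}=\begin{cases}\dfrac1{\alpha\theta^2}\Big(1-\dfrac{4\pi^2}3\displaystyle\int\rho^3\Big),&\alpha>0,\\[2mm] 1-q^2,&\alpha=0.\end{cases}$$
It is approached by the following estimator $\hat S$, which has a resolution parameter $\eta>0$.

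- **Case $\alpha>0$.** Split $[-\theta C_0-3,\theta C_0+3]$ into intervals $I_b$ of length $\eta$. Let $\Pi_b=\mathbf 1_{I_b}(Y)$ and $\rho_b=\int_{I_b}\rho$. Let $s_b=(\theta\rho_b)^{-1}\int_{I_b}(t-2\operatorname{Re}G(t))\rho(t)\,dt$, with $s_b=0$ if $\rho_b=0$. Set $\hat S=\sum_bs_b\Pi_b$ and $\mathcal P(S)=\sum_b\Pi_bS\Pi_b$.
- **Case $\alpha=0$.** Let $\Pi=\mathbf 1_{[\zeta-\eta,\infty)}(Y)$. Set $\hat S=q\Pi\,\mathbf 1\{\operatorname{tr}\Pi\le M\}$ and $\mathcal P(S)=\Pi S\Pi$.

**Lemma 2.1** (Spectral estimator). *As $N\to\infty$ and then $\eta\to0$,*
$$\mathrm{MSE}(\hat S)\to\mathsf E_{\rm spec}\qquad\text{and}\qquad \Delta:=\tfrac1M\mathbb E\|\mathcal P(S)-\hat S\|_F^2\to0 .$$
*If $\alpha>0$ and $\eta$ is fixed, then $\frac1N\operatorname{tr}\Pi_b\to\rho_b$ and $\frac1N\operatorname{tr}(\Pi_bS)\to\rho_bs_b$ almost surely. In particular, $0\le s_b\le C_0$.*

### 2.2 The ICA problem and the reduction

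In ICA we receive independent samples $z=Rx$. Here $x\sim\nu^{\otimes M}$, and $R$ is an unknown orthogonal matrix with columns $r_1,\dots,r_M$. An algorithm *$\delta$-solves* ICA if, for every $R$, with probability at least $1-\delta$, it outputs at least $(1-\delta)M$ unit vectors, each within distance $\delta$ of $\pm r_k$ for a different $k$.

**Assumption 2** (Hardness of ICA for $\nu$). No polynomial-time algorithm $0.01$-solves ICA for infinitely many $M$ from $n$ samples, where

(a) **(Linear form)** $n=O(M)$;

(b) **(Polynomial form)** $n\le M^{L/2-c}$ for a constant $c>0$.

Form (a) is much weaker than form (b). The exponent $L/2$ agrees with lower bounds for restricted algorithms in closely related models [AY25, DH24]. Appendix E proves the low-degree version of (b) in exactly this model, for every $\nu$ with a Gaussian component.

We now describe the reduction. Given $f$, project its output in Frobenius norm onto the convex set $\{B=B^\top:0\preceq B\preceq C_0I,\ \operatorname{tr}B\le C_0M\}$. This set contains $S$ whenever $\|S\|\le C_0$, so the error increases by at most $o(1)$. Then $F=f(Y)-\hat S$ is symmetric, and $\|F\|\le C$ and $\|F\|_F^2\le CM$ uniformly in $\eta$. For small constants $\beta,\eta>0$, define
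$$A(Y,S)=\begin{cases}\displaystyle\sum_{b:\ \rho_b\ge\beta\eta}\rho_b^{-1}\,\Pi_b(FS-SF)\Pi_b,&\alpha>0,\\[3mm] (\zeta-Y)^{-1}(I-\Pi)\,F\,(I+\Pi),&\alpha=0,\end{cases}\tag{1}$$
where the inverse is taken on the range of $I-\Pi$.

**Stage 1 (candidate directions).** Repeat the following on a constant number of fresh batches of $N$ samples.

1. Apply a Haar-random rotation to the batch, and let $Z$ have the rotated samples $z_i$ as rows. Compute $S=ZZ^\top/N$. Choose $i\in[N]$ uniformly.
2. For each $l=2,\dots,l_0$, average the tensor
$$\big(A(\theta S+W,S)\,Z\big)_i\otimes H_l\Big((WZ)_i;\ \tfrac1N(Z^\top Z+z_iz_i^\top)\Big)\tag{2}$$
over $\mathrm{poly}(N)$ independent draws of $W$.
3. Extract a list of unit vectors from each average by Lemma 4.3, and undo the rotation.

**Stage 2 (refinement).** Sharpen and filter the combined list by Lemma 4.4, using $O(M)$ fresh samples.

### 2.3 Main result

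**Theorem 2.2** (Main Theorem). *Let Assumption 1 hold and let $\varepsilon,\delta>0$. Suppose that $\mathrm{MSE}(f)\le\mathsf E_{\rm spec}-\varepsilon$ for all $N$ in an infinite set. Then the constants in the reduction can be chosen so that, for all large $N$ in this set, it $\delta$-solves ICA in dimension $M$ from $O(N)$ samples. It takes $\mathrm{poly}(N)$ time and makes $\mathrm{poly}(N)$ calls to $f$.*

**Corollary 2.3** (Optimal efficient error). *Let Assumption 1 hold, together with one of the following:*

- *$\alpha>0$ and Assumption 2(a);*
- *$M\ge N^{2/L+c}$ for some $c>0$ and Assumption 2(b).*

*Then every polynomial-time estimator satisfies $\liminf_N\mathrm{MSE}(f)\ge\mathsf E_{\rm spec}$, and polynomial-time estimators come arbitrarily close to this value.*

**Remark.** For the Rademacher prior, $L=4$, and the rank-one error is below $1-q^2$ when $\theta>1$ [MV21]. Under Assumption 2(b), the algorithmic conjecture of [PBM24] therefore fails for $M=N^a$ with $a>1/2$. The reduction also transfers stronger time bounds. If linear-sample ICA needs time $2^{\Omega(M)}$, then so does beating the spectral error at extensive rank.

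## 3 The smooth-prior analysis

This section is informal, and the proofs do not depend on it. Suppose that $\nu$ has a smooth density, and write $-\nu'(x)/\nu(x)=x+\psi(x)$. The function $\psi$ is orthogonal to $1$ and $x$ in $L^2(\nu)$.

For a matrix field $V=V(Y,X)\in\mathbb R^{N\times M}$, let $J_{ik}=\partial V_{ik}/\partial X_{ik}$, where the derivative is taken *at fixed $Y$*. Define the *Stein defect*
$$\mathcal D(V)=\langle X-\theta WX,\,V\rangle-\sum_{i,k}J_{ik}.\tag{3}$$
Integration by parts under the posterior of $X$ gives $\mathbb E\mathcal D(V)=-\mathbb E\langle\psi(X),V\rangle$. For a Gaussian prior the expected defect is always zero.

### 3.1 From a better estimator to a defect

Take $\alpha>0$. Rotating the columns of $X$ inside a narrow spectral window of $Y$ barely changes the likelihood. Averaging $S$ over all such rotations gives approximately $\hat S$. An estimator that beats $\hat S$ must correlate with $S-\hat S$, so it must be sensitive to these rotations. The field $V=AX$ from (1) points along the rotation that increases $\langle F,S\rangle$ fastest. Its defect is about $N\langle F,S-\hat S\rangle$, which is of order $NM$.

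### 3.2 From a defect to the directions

It follows that $V_{ik}$ correlates with a nonlinear function of the single entry $X_{ik}$. Information about this entry reaches $Y$ only through the noisy statistic $\theta X_{ik}+(WX)_{ik}$. So $V_{ik}$ also depends nonlinearly on $(WX)_{ik}$.

The reduction generates $W$ itself. It can therefore measure this dependence to any polynomial accuracy without using more ICA samples. A linear dependence would only produce $\sum_kr_kr_k^\top=I$, which says nothing about $R$. A Hermite term of degree $l\ge2$ produces a tensor $\sum_kt_kr_k^{\otimes(l+1)}$, which identifies the directions.

## 4 From smooth priors to general priors

Two difficulties remain. A discrete prior has no score function $\psi$. Also, since $f$ is arbitrary, the tensor (2) may contain other terms that are much larger than the useful one.

### 4.1 Technical lemmas for analyzing a general estimator

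**Lemma 4.1** (A gain gives a defect). *If $\mathrm{MSE}(f)\le\mathsf E_{\rm spec}-\varepsilon$, then there are constants $\beta,\eta>0$ such that $V=AX$ has the following properties for large $N$.*

1. *$\mathbb E\mathcal D(V)\ge cNM$.*
2. *$\|A\|\le C(1+\|S\|)$.*
3. *At fixed $Y$, the entry $V_{ik}$ is a polynomial of degree at most two in $X_{ik}$. Moreover, $|J_{ik}|+\sqrt N\,|\partial J_{ik}/\partial X_{ik}|\le C(1+\|S\|)$.*
4. *$\mathbb E\langle J,X\rangle=o(NM)$.*

Given $X$, the vector $\xi_i=(WX)_i$ is centered Gaussian with covariance $\Sigma_i=(X^\top X+X_iX_i^\top)/N$. For a uniformly random $i\in[N]$, put
$$T_l=\mathbb E\big[V_i\otimes H_l(\xi_i;\Sigma_i)\,\big|\,X,i\big].$$

**Lemma 4.2** (A defect gives a higher-order term). *Suppose that $V=AX$ has properties 1–4. Then there are constants $l_0,c,C$ such that, for every large $N$, some $l\in\{2,\dots,l_0\}$ satisfies*
$$\mathbb E\sum_{k}\big|\langle T_l,e_k^{\otimes(l+1)}\rangle\big|\ge cM\qquad\text{and}\qquad\mathbb E\|T_l\|_F^2\le CM .$$

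**Remark.** The proof replaces integration by parts with a conditional independence statement, which is why discrete priors are allowed. It is essential that $l$ stays bounded and that the useful part carries a constant fraction of the Frobenius norm.

### 4.2 Recovering the directions

**Lemma 4.3** (List decoding). *Fix $p\ge3$ and $c,K>0$. There are a constant $c_1>0$ and a randomized polynomial-time algorithm that maps any $T\in(\mathbb R^M)^{\otimes p}$ to a list of $\mathrm{poly}(M)$ unit vectors, with the following guarantee. Suppose that $\|T\|_F\le K\sqrt M$ and $\sum_k|\langle T,r_k^{\otimes p}\rangle|\ge cM$ for an orthonormal basis $(r_k)$. Then, with probability $1-o(1)$, for at least $c_1M$ indices $k$ the list contains a vector $v$ with $|\langle v,r_k\rangle|\ge c_1$.*

**Lemma 4.4** (Refinement). *Fix $c_1>0$ and $\delta\in(0,0.1]$. There is a polynomial-time algorithm that takes a list of $\mathrm{poly}(M)$ unit vectors and $O(M)$ fresh ICA samples, and with probability $1-o(1)$ does the following. It outputs unit vectors, each within $\delta$ of $\pm r_k$ for a different $k$. Every $k$ for which some listed $v$ has $|\langle v,r_k\rangle|\ge c_1$ is represented.*

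Stage 2 is cheap because a weakly correlated vector confines $r_k$ to a subspace of constant dimension. The search with the $L$-th moment then takes place only inside that subspace.

## 5 Conclusion and limitations

We have shown that denoising beyond the spectral error is at least as hard as ICA with a comparable number of samples. Under the hardness of ICA, this answers the question of efficient denoising at extensive rank, including the exact constant.

Assumption 2 is unproved, and it is made separately for each prior. It concerns noiseless samples, so it could fail for priors with special arithmetic structure. Our evidence in Appendix E covers only priors with a Gaussian component. In addition, $l_0$ comes from a compactness argument, so we have no explicit bound on the exponent of the running time in terms of $\varepsilon$.

## Appendix A. Preliminaries

### A.1 Facts about random matrices

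**(F1)** [Ver18, Theorem 4.6.1; AGZ10]. With probability at least $1-2e^{-t^2}$, we have $\|X^\top X/N-I\|\le C\max(u,u^2)$, where $u=(\sqrt M+t)/\sqrt N$. Also $\|W\|\to2$ almost surely. Every moment of $\|S\|$ and $\|W\|$ is bounded in $N$. We use this without comment to pass from convergence in probability to convergence of expectations.

**(F2)** [AGZ10, Section 5.4]. If $\alpha>0$, normalized traces of polynomials in $(W,S)$ converge almost surely to the trace $\tau$ of the same polynomials in a free pair $(w,s)$, with $w$ standard semicircular. Moreover, $\tau(wP)=(\tau\otimes\tau)(\partial P)$, where $\partial$ is the derivation with $\partial w=1\otimes1$ and $\partial s=0$.

**(F3)** [Bia97]. The law of $y=\theta s+w$ has a continuous, compactly supported density $\rho$. Its Cauchy transform $G$ is continuous on the closed upper half-plane, and $|G|\le1$ there.

**(F4)** [Tro15, Theorem 4.1.1]. Let $B_j$ be $M\times M$ matrices with $\|\sum_jB_jB_j^\top\|\le\Lambda^2$ and $\|\sum_jB_j^\top B_j\|\le\Lambda^2$. For independent standard Gaussians $g_j$, we have $\mathbb E\|\sum_jg_jB_j\|\le\Lambda\sqrt{2\log2M}$.

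### A.2 Proof of Lemma 2.1

**Case $\alpha>0$.** Let $(\lambda_j,u_j)$ be the eigenpairs of $Y$, and consider the measures
$$\mu_N=\frac1N\sum_j(u_j^\top Wu_j)\,\delta_{\lambda_j},\qquad \omega_N=\frac1N\sum_{j,j'}(u_j^\top Wu_{j'})^2\,\delta_{(\lambda_j,\lambda_{j'})}.$$
Their moments are normalized traces of polynomials in $(W,S)$. By (F1) and (F2), they converge weakly, almost surely, to limits $\mu$ and $\omega$. Both $|\mu_N|$ and the marginals of $\omega_N$ are dominated by $1+\|W\|^2$ times the spectral distribution of $Y$. Hence the limits put no mass on the boundaries of $I_b$ and $I_b\times I_b$.

Let $\mathcal R_z=(z-y)^{-1}$, so that $\partial\mathcal R_z=\mathcal R_z\otimes\mathcal R_z$. The identity in (F2) extends to resolvents by power series and analytic continuation. It gives $\tau(w\mathcal R_z)=G(z)^2$. By Stieltjes inversion, $\mu$ has density $2\rho\operatorname{Re}G$. The same identity gives
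$$\tau(w\mathcal R_zw\mathcal R_{\bar z})=|G(z)|^2+2\operatorname{Re}G(z)\,\tau(w\mathcal R_z\mathcal R_{\bar z}),\qquad \tau(w\mathcal R_z\mathcal R_{\bar z})=\frac{G(z)^2-G(\bar z)^2}{\bar z-z}.$$
Put $z=t+\mathrm iv$, multiply by $v/\pi$, and integrate over $t$. Evaluating the left side by residues, we obtain
$$\int\frac{2\mathrm iv}{\lambda'-\lambda+2\mathrm iv}\,d\omega(\lambda,\lambda')=\frac v\pi\int|G(z)|^2dt+\int\big(2\operatorname{Re}G(z)\big)^2\,\frac{-\operatorname{Im}G(z)}\pi\,dt .$$
Let $v\downarrow0$. The left side tends to the $\omega$-mass of the diagonal. By (F3), $\int|G(z)|^2dt$ stays bounded, $G(t+\mathrm iv)\to G(t)$ uniformly, and $-\operatorname{Im}G(t+\mathrm iv)/\pi\to\rho(t)$ in $L^1$. Therefore
$$\omega\{\lambda=\lambda'\}=\int(2\operatorname{Re}G)^2\rho=\frac{4\pi^2}3\int\rho^3.\tag{4}$$
The last equality is the imaginary part of $\int G(t)^3dt=0$.

Put $w_b=\mu(I_b)/\rho_b$. Windows with $\rho_b=0$ contribute nothing in the limit. We have
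$$\frac1N\sum_b\|\Pi_bW\Pi_b-w_b\Pi_b\|_F^2\to\sum_b\omega(I_b\times I_b)-\sum_b\frac{\mu(I_b)^2}{\rho_b}.$$
As $\eta\to0$, both sums on the right tend to (4), so the difference vanishes.

Let $y_b$ be the mean of $\rho$ conditioned on $I_b$. Then $\|(Y-y_b)\Pi_b\|\le\eta$, while $\theta S=Y-W$ and $\theta s_b=y_b-w_b$. This proves $\Delta\to0$ and the limits of the traces.

Finally, outside an event of vanishing probability $\sum_b\Pi_b=I$, and then
$$\|S-\hat S\|_F^2=\theta^{-2}\Big(\|W\|_F^2-\sum_b\|\Pi_bW\Pi_b\|_F^2\Big)+\|\mathcal P(S)-\hat S\|_F^2 .$$
Dividing by $M$ and using (4) gives $\mathrm{MSE}(\hat S)\to\mathsf E_{\rm spec}$.

**Case $\alpha=0$.** Fix $j$, and condition on $X$ and on the spectrum of $W$, with $\|W\|\le3$. For a fixed unit vector $u$, rotational invariance and concentration on the sphere give
$$\mathbb P\big(|u^\top W^ju-\tfrac1N\operatorname{tr}W^j|>t\big)\le2e^{-cNt^2}.$$
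Take a union bound over a $1/4$-net, of size $9^M=e^{o(N)}$, of the unit sphere in the column span of $X$. Together with (F1), this shows that $X^\top W^jX/N$ converges, in operator norm and in probability, to the $j$-th semicircle moment times $I$.

The matrix $X^\top Y^jX/N$ is a fixed polynomial in these matrices, so it too converges to a multiple of $I$. By the Woodbury identity, the multiples are the moments of the measure $\chi$ with Cauchy transform $G_0/(1-\theta G_0)$, where $G_0$ is the semicircle transform. This measure has a density on $[-2,2]$ and an atom of mass $q$ at $\zeta$. By polynomial approximation, for every continuous $\varphi$,
$$\Big\|\tfrac1NX^\top\varphi(Y)X-\Big(\int\varphi\,d\chi\Big)I\Big\|\to0\quad\text{in probability.}$$

The nonzero eigenvalues of $\Pi S\Pi$ are those of the $M\times M$ matrix $X^\top\Pi X/N$.

- If $\theta\le1$, they are at most $\chi([\zeta-2\eta,\infty))+o(1)$, and this mass vanishes as $\eta\to0$.
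- If $\theta>1$ and $\eta<\zeta-2$, there are $M$ of them, all equal to $q+o(1)$. Interlacing gives $\operatorname{tr}\Pi\le M$ with probability $1-o(1)$, so $\|\Pi S\Pi-q\Pi\|\to0$.

In both cases $\Delta\to0$. Since $\|S-\hat S\|_F^2=\|S\|_F^2-\|\Pi S\Pi\|_F^2+\|\Pi S\Pi-\hat S\|_F^2$, we get $\mathrm{MSE}(\hat S)\to1-q^2$. ∎

## Appendix B. Stage 1: from the estimator to candidate directions

### B.1 Proof of Lemma 4.1

Expanding the square gives
$$M\big(\mathrm{MSE}(f)-\mathrm{MSE}(\hat S)\big)=\mathbb E\|F\|_F^2-2\,\mathbb E\langle F,S-\hat S\rangle .$$
By Lemma 2.1, for every small $\eta$ and all large $N$,
$$\mathbb E\langle F,S-\hat S\rangle\ge\varepsilon M/4.\tag{5}$$
Property 2 is immediate from (1). We verify the other three in each case.

**Case $\alpha=0$.** Here $A$ depends only on $Y$, so $J_{ik}=A_{ii}$ and property 3 holds. The matrix $J$ has rank at most one. Hence $|\langle J,X\rangle|\le\|J\|_F\|X\|$, which has mean $O(N\sqrt M)$. This gives property 4.

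Using $W=Y-\theta S$ and $1+\theta^2=\theta\zeta$, we compute
$$\frac{\mathcal D(V)}N=\theta\operatorname{tr}\big((\zeta-Y)AS\big)+\theta^2\operatorname{tr}\big(A(S^2-S)\big)-\frac MN\operatorname{tr}A .$$
For fixed $\eta$, we have $\|A\|_F=O(\sqrt M)$, and so $|\operatorname{tr}A|=O(\sqrt{NM})$. By (F1), $\mathbb E\|S^2-S\|_F=o(\sqrt M)$. The last two terms therefore have mean $o(M)$. The first trace equals
$$\operatorname{tr}\big((I-\Pi)F(I+\Pi)S\big)=\langle F,S-\Pi S\Pi\rangle .$$
By (5), $\mathbb E\mathcal D(V)\ge\theta NM\big(\varepsilon/4-C\sqrt\Delta-o(1)\big)$, with $C$ independent of $\eta$. Taking $\eta$ small proves property 1.

**Case $\alpha>0$.** Call $b$ *good* if $\rho_b\ge\beta\eta$. Write $A=\mathcal L(S)$, where
$$\mathcal L(B)=\sum_{b\text{ good}}\rho_b^{-1}\Pi_b(FB-BF)\Pi_b .$$
The linear map $\mathcal L$ depends only on $Y$ and satisfies $\|\mathcal L(B)\|\le C\|B\|$. It sends symmetric matrices to antisymmetric ones, which have zero diagonal. With $v=Xe_k$, it follows that
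$$J_{ik}=\tfrac1N\,e_i^\top\mathcal L(e_iv^\top+ve_i^\top)\,v,\qquad \frac{\partial J_{ik}}{\partial X_{ik}}=\tfrac2N\,e_i^\top\mathcal L(e_ie_i^\top)\,v ,$$
and the next derivative vanishes. Since $\|v\|^2\le N\|S\|$, property 3 follows.

Expanding $\mathcal L$ gives $J=J'+J''$, where
$$J'_{ik}=\sum_{b\text{ good}}\frac{(\Pi_bF)_{ii}\,v^\top\Pi_bv-(\Pi_b)_{ii}\,v^\top F\Pi_bv}{N\rho_b},\qquad J''_{ik}=\sum_{b\text{ good}}\frac{(\Pi_bv)_i\,(\Pi_bFv-F\Pi_bv)_i}{N\rho_b}.$$
The matrix $J'$ has bounded rank, and its entries are at most $C\|S\|$ in absolute value. So $|\langle J',X\rangle|\le C\|J'\|_F\|X\|$ has mean $O(N\sqrt M)$. By Cauchy–Schwarz, $\sum_{i,k}|J''_{ik}|\le C\|X\|_F^2/N$. Since $|X_{ik}|\le\|X\|$, the term $|\langle J'',X\rangle|$ has mean $O(M\sqrt N)$. This proves property 4.

For property 1, we first sum the entries of $J'$:
$$-\frac1N\sum_{i,k}J'_{ik}=\sum_{b\text{ good}}\Big(\frac{\operatorname{tr}\Pi_b}{N\rho_b}\operatorname{tr}(\Pi_bFS)-\frac{\operatorname{tr}(\Pi_bS)}{N\rho_b}\operatorname{tr}(\Pi_bF)\Big).$$
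By Lemma 2.1, this equals $\sum_{b\text{ good}}\operatorname{tr}\big(\Pi_bF(S-s_b)\big)$ up to an error $o(N)$ in $L^1$. The remaining eigenspaces of $Y$ have total dimension at most $(C\beta+o(1))N$, and including them turns the sum into $\langle F,S-\hat S\rangle$. The contribution of $J''$ has mean $O(1)$. Thus, by (5),
$$-\frac1N\,\mathbb E\sum_{i,k}J_{ik}\ge\frac{\varepsilon M}4-C\beta N-o(N).\tag{6}$$

Next, let $\Omega_b=\Pi_b(FS-SF)\Pi_b$. Being antisymmetric, it has zero trace against every symmetric matrix. Since $\Pi_b$ commutes with $Y$,
$$\begin{aligned}\tfrac1N\langle X-\theta WX,\Omega_bX\rangle&=\operatorname{tr}\big((I-\theta Y+\theta^2S)\Omega_bS\big)\\&=-\theta\operatorname{tr}\big((Y-y_b)\,\Omega_b\,(\Pi_bS\Pi_b-s_b\Pi_b)\big).\end{aligned}$$
Its absolute value is at most $2\theta\eta\,\|S\|\,\|\Pi_bF\|_F\,\|\Pi_bS\Pi_b-s_b\Pi_b\|_F$. Multiply by $\rho_b^{-1}\le(\beta\eta)^{-1}$, sum over good $b$, and apply Cauchy–Schwarz. This gives
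$$\tfrac1N\,\mathbb E|\langle X-\theta WX,V\rangle|\le C\beta^{-1}\sqrt\Delta\,M.\tag{7}$$
The constants $C$ in (6) and (7) depend on neither $\beta$ nor $\eta$, and $N=O(M)$. Choosing first $\beta$ and then $\eta$ small gives $\mathbb E\mathcal D(V)\ge\varepsilon NM/8$. ∎

### B.2 Proof of Lemma 4.2

Bessel's inequality for Hermite tensors gives
$$\|T_l\|_F^2\le l!\,\|\Sigma_i\|^l\,\mathbb E\big[\|V_i\|^2\,\big|\,X,i\big].$$
We have $\|\Sigma_i\|\le2\|S\|$ and $\|V\|_F^2\le\|A\|^2NM\|S\|$. Averaging over $i$ proves the upper bound for every fixed $l$. We prove the lower bound in three steps.

**Step 1: isolating one entry.** Choose $(i,k)$ uniformly and let $x=X_{ik}$. Let $X^0$ be $X$ with this entry set to zero, and let $S^0=X^0X^{0\top}/N$. Write the $k$-th column of $X^0$ as $\sigma\sqrt N\,a$, where $\sigma\ge0$ and $a\perp e_i$ is a unit vector. Then $\sigma\to1$ in every $L^p$, and
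$$Y=\theta S^0+W+\frac{\theta\sigma x}{\sqrt N}(e_ia^\top+ae_i^\top)+\frac{\theta x^2}Ne_ie_i^\top.\tag{8}$$
The variable $\gamma=\sqrt N\,a^\top We_i$ is standard Gaussian and independent of $X$. Moreover, $(WX)_{ik}=\sigma\gamma+W_{ii}x$ differs from $\gamma$ by $o(1)$ in every $L^p$.

The following three variables are functions of $(Y,X^0,i,k)$:
$$h=\sqrt N\,a^\top(Y-\theta S^0)e_i=\theta\sigma x+\gamma,\qquad U=V_{ik}(Y,X^0),\qquad B=J_{ik}(Y,X^0).$$
By property 3, both $V_{ik}-U-Bx$ and $J_{ik}-B$ tend to zero in every $L^p$. So $B$ is bounded in every $L^p$. By property 2, $U$ is bounded in $L^2$.

Define $Y'$ by setting $\sigma=1$ in (8) and dropping the last term. Given $(X,i,k)$, the matrices $Y$ and $Y'$ are Gaussian with the same covariance. Their total variation distance is at most $C(|x||\sigma-1|+x^2/\sqrt N)$, which has mean $o(1)$.

The component of $Y'-\theta S^0$ along $e_ia^\top+ae_i^\top$ is determined by $\theta x+\gamma$. The orthogonal component is independent of $(x,\gamma)$ given $(X^0,i,k)$. Hence the law of $x$ given $(Y',X^0,i,k)$ is its law given $\theta x+\gamma$.

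For bounded continuous $\varphi$, let $\bar\varphi(t)=\mathbb E[\varphi(x)\mid\theta x+\gamma=t]$, which is also bounded and continuous. The last two paragraphs show that, for every bounded continuous $\Psi$,
$$\mathbb E\big[(\varphi(x)-\bar\varphi(h))\,\Psi(h,U,B)\big]\to0.\tag{9}$$

**Step 2: passing to a limit.** Suppose that the lemma is false. By a diagonal argument, there is a subsequence along which $\mathbb E|\langle T_l,e_k^{\otimes(l+1)}\rangle|\to0$ for every $l\ge2$. Since $(\Sigma_i)_{kk}\to1$ in every $L^p$, we have $\langle H_l(\xi_i;\Sigma_i),e_k^{\otimes l}\rangle-\mathrm{He}_l(\gamma)\to0$ in $L^2$. Thus $\mathbb E[V_{ik}\,\varphi(x)\,\mathrm{He}_l(\gamma)]\to0$ for every bounded continuous $\varphi$.

Pass to a further subsequence along which $(x,\gamma,U,B)$ converges in law, and keep the same letters for the limit. There $x\sim\nu$ and $\gamma\sim\mathcal N(0,1)$ are independent, and $h=\theta x+\gamma$. By (9), $(U,B)$ and $x$ are conditionally independent given $h$. Uniform integrability and properties 1 and 4 give
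$$\mathbb E[(x-\theta\gamma)(U+Bx)-B]\ge c,\qquad\mathbb E[Bx]=0,\tag{10}$$
$$\mathbb E[(U+Bx)\,\varphi(x)\,\mathrm{He}_l(\gamma)]=0\quad\text{for all }l\ge2.\tag{11}$$

**Step 3: the limit has no defect.** Let $u(h)=\mathbb E[U\mid h]$ and $b(h)=\mathbb E[B\mid h]$. By conditional independence,
$$\mathbb E[U+Bx\mid x,\gamma]=u(h)+b(h)x .$$
This function is square integrable. By (11) and the completeness of the Hermite polynomials, for $\nu$-almost every $x$ it is almost everywhere affine in $\gamma$, and hence in $h$. Since $\nu$ is not a point mass, this holds for two distinct values of $x$. So $u$ and $b$ are both affine, say $u=u_0+u_1h$ and $b=b_0+b_1h$.

Now $0=\mathbb E[Bx]=\theta b_1$, so $b_1=0$. The variable $x-\theta\gamma$ is orthogonal to $1$ and to $h$, and $\mathbb E[(x-\theta\gamma)x]=1$. The first expectation in (10) is therefore $b_0-b_0=0$, which is a contradiction. ∎

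### B.3 Proof of Lemma 4.3

**Truncation.** Put $\Lambda=4K^2/c$. For $j=1,2$, unfold $T$ into an $M\times M^{p-1}$ matrix along mode $j$. Let $P_j$ project onto its left singular vectors with singular value above $\Lambda$. Then $\operatorname{rank}P_j\le K^2M/\Lambda^2$. Let $T'$ be obtained from $T$ by applying $I-P_1$ to the first mode and $I-P_2$ to the second. Both unfoldings of $T'$ have norm at most $\Lambda$.

Write $g_k=r_k^{\otimes(p-2)}$. These tensors are orthonormal because $p\ge3$. We have
$$\langle T-T',r_k^{\otimes p}\rangle=\langle T,P_1r_k\otimes r_k\otimes g_k\rangle+\langle T,(I-P_1)r_k\otimes P_2r_k\otimes g_k\rangle .$$
Each of the two families on the right is orthogonal in $k$. By Bessel's inequality and Cauchy–Schwarz,
$$\sum_k|\langle T-T',r_k^{\otimes p}\rangle|\le\|T\|_F\Big(\sqrt{\operatorname{rank}P_1}+\sqrt{\operatorname{rank}P_2}\Big)\le\frac{cM}2 .$$

For $g\in(\mathbb R^M)^{\otimes(p-2)}$, let $T'(g)$ be the matrix obtained by contracting the last $p-2$ modes with $g$. Put $A_k=T'(g_k)$. Then $\sum_k\|A_k\|_F^2\le K^2M$ and $\sum_k|r_k^\top A_kr_k|\ge cM/2$.

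Call $k$ *useful* if $|r_k^\top A_kr_k|\ge c/4$ and $\|A_k\|_F\le2\Lambda$. Indices that violate the first condition contribute at most $cM/4$ to the last sum. Those that violate the second contribute at most $K^2M/(2\Lambda)=cM/8$. So at least $cM/(16\Lambda)$ indices are useful.

**Random contraction.** The algorithm repeatedly draws a standard Gaussian $g$ and lists all left singular vectors of $T'(g)$.

Fix a useful $k$, and write $g=tg_k+g^\perp$, where $t$ and $g^\perp$ are independent. By (F4), Jensen's inequality and Markov's inequality, $\|T'(g^\perp)\|\le2\Lambda\sqrt{2\log2M}$ with probability at least $1/2$. Independently, $t\ge32c^{-1}\Lambda\sqrt{2\log2M}$ with probability at least $M^{-C}$.

On both events, the matrix $\tilde A=T'(g)/t$ satisfies $\|\tilde A-A_k\|\le c/16$. Hence $|r_k^\top\tilde Ar_k|\ge3c/16$. Let $d=\lceil(32\Lambda/c)^2\rceil$. By Weyl's inequality, all singular values of $\tilde A$ after the $d$-th are at most $2\Lambda/\sqrt d+c/16\le c/8$. The top $d$ singular triples therefore contribute at least $c/16$ to $|r_k^\top\tilde Ar_k|$. So one of their left singular vectors $v$ satisfies
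$$|\langle v,r_k\rangle|\ge\frac{c}{16d(2\Lambda+c)} .$$
After $M^{C+1}$ draws, this has happened for every useful $k$ with probability at least $1-Me^{-M/2}$. ∎

## Appendix C. Stage 2: refining the candidates

*Proof of Lemma 4.4.* The moments of $\nu$ of order below $L$ are Gaussian. So, for a polynomial of degree $L$, the expectations under $\nu^{\otimes M}$ and $\mathcal N(0,I)$ differ by $\kappa$ times the sum of the coefficients of the monomials $x_k^L$. For a unit vector $v$, this gives
$$\Gamma(v):=\mathbb E\big[\mathrm{He}_{L-2}(\langle v,z\rangle)(zz^\top-I)\big]-2\cdot\mathbf 1\{L=4\}\,vv^\top=\kappa\sum_k\langle v,r_k\rangle^{L-2}r_kr_k^\top,$$
$$m(v):=\mathbb E\,\mathrm{He}_L(\langle v,z\rangle)=\kappa\sum_k\langle v,r_k\rangle^L .$$

**Estimation.** Fix a small $\epsilon_0>0$. Estimate $\Gamma(v)$ and $m(v)$ by sample means, with the Hermite polynomials clipped to $[-K,K]$. The one-dimensional marginals of $z$ are uniformly sub-Gaussian. By Cauchy–Schwarz, a large constant $K$ makes the bias at most $\epsilon_0/2$, in operator norm for $\Gamma$, uniformly in $v$ and $M$.

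Each quadratic form of a clipped summand of $\Gamma$, evaluated at a unit vector, has sub-exponential norm $O(K)$. Apply Bernstein's inequality and a $1/4$-net for $\Gamma$, and Hoeffding's inequality for $m$. Then $O(M)$ samples give total error at most $\epsilon_0$, except with probability $4e^{-M}$ for each fixed $v$. We use separate batches for $\Gamma$ and $m$. A union bound then covers all the $\mathrm{poly}(M)$ vectors considered below.

**Finding a small subspace.** Put $\lambda_0=|\kappa|c_1^{L-2}/2$ and take $\epsilon_0\le\lambda_0/2$. For each listed $v$, let $E(v)$ be the span of the eigenvectors of $\hat\Gamma(v)$ whose eigenvalues have modulus at least $\lambda_0$. By Weyl's inequality, its dimension is at most the number of $k$ with $|\kappa||\langle v,r_k\rangle|^{L-2}\ge\lambda_0/2$. This is $O(1)$ because $\sum_k\langle v,r_k\rangle^2=1$.

If $|\langle v,r_k\rangle|\ge c_1$, then $r_k$ is an eigenvector of $\Gamma(v)$ with an eigenvalue $\lambda$ of modulus at least $2\lambda_0$. Since $\|(\hat\Gamma(v)-\lambda)r_k\|\le\epsilon_0$, the distance from $r_k$ to $E(v)$ is at most $\epsilon_0/\lambda_0$.

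**Searching the subspace.** Take an $\epsilon_0$-net of the unit sphere of each $E(v)$, and keep the net points $u$ with $|\hat m(u)|\ge(1-\sqrt{\epsilon_0})|\kappa|$.

For each $k$ as above, some net point lies within $O(\epsilon_0)$ of $r_k$. The function $m$ is $L|\kappa|$-Lipschitz on the unit ball, so this point is kept when $\epsilon_0$ is small.

Conversely, $|m(u)|\le|\kappa|\max_k|\langle u,r_k\rangle|^{L-2}$. So for small $\epsilon_0$, every kept point lies within $\delta$ of some $\pm r_k$.

Output a maximal set of kept points whose pairwise inner products are at most $1/2$ in absolute value. Since $\delta\le0.1$, this set has exactly one point for each represented $k$. ∎

## Appendix D. Proof of the main theorem

*Proof of Theorem 2.2.* We may assume $\delta\le0.1$. Fix $\beta,\eta$ by Lemma 4.1 and $l_0$ by Lemma 4.2.

Consider one batch. After the random rotation, $Z=X\tilde R^\top$, where $\tilde R$ is Haar distributed and independent of $X$. Denote its columns by $\tilde r_k$. Since $ZZ^\top=XX^\top$, each query $\theta S+W$ is distributed exactly as in the denoising problem. Moreover, $(AZ)_i=\tilde RV_i$ and $(WZ)_i=\tilde R\xi_i$. So the conditional mean of (2) is $\tilde R^{\otimes(l+1)}T_l$.

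The second moment of the Frobenius norm of (2) is at most $N^C$. Averaging $N^{C+1}$ draws therefore gives a tensor $\hat T$ whose mean squared Frobenius error is at most $1/N$.

Take the $l$ provided by Lemma 4.2, and put
$$\bar t=\frac1M\sum_k|\langle\hat T,\tilde r_k^{\otimes(l+1)}\rangle|,\qquad Q=\frac{\|\hat T\|_F}{\sqrt M}.$$
Then $\bar t\le Q$, and for suitable constants $\mathbb E\bar t\ge c$ and $\mathbb EQ^2\le C$. With $K=4C/c$, we have $\mathbb E[\bar t\,\mathbf 1\{Q>K\}]\le c/4$. Hence
$$\mathbb P(\bar t\ge c/2,\ Q\le K)\ge\frac c{4K}.$$
On this event Lemma 4.3 applies, with $p=l+1\ge3$.

Say that $k$ is *covered* if, after the rotation is undone, the list contains a vector $v$ with $|\langle v,r_k\rangle|\ge c_1$. We have shown that the expected fraction of covered indices is at least a constant $c_2>0$. Permuting the columns of $X$ and $\tilde R$ simultaneously preserves their joint law and leaves $Z$ unchanged. Therefore each individual $k$ is covered with probability at least $c_2$.

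For fixed $R$, the batches are independent. Use a constant number $n_0$ of them, with $(1-c_2)^{n_0}\le\delta^2/2$. By Markov's inequality, at least $(1-\delta)M$ indices are covered with probability at least $1-\delta/2$. Lemma 4.4 then produces the required output with probability $1-o(1)$.

The total number of samples is $n_0N+O(M)=O(N)$. Every step takes polynomial time because $l_0$ is a constant. ∎

*Proof of Corollary 2.3.* Suppose that a polynomial-time estimator has $\liminf_N\mathrm{MSE}(f)<\mathsf E_{\rm spec}$. Theorem 2.2 then $0.01$-solves ICA for infinitely many $M$, from $O(N)$ samples and in time $\mathrm{poly}(N)$. In the first case $N=O(M)$. In the second, $O(N)\le M^{L/2-c'}$ for some $c'>0$ and all large $M$. Either case contradicts Assumption 2. The matching upper bound is Lemma 2.1. ∎

## Appendix E. Low-degree evidence for the hardness of ICA

An ICA solver yields a good estimate of $\sum_kr_k^{\otimes L}$, a tensor of norm $\sqrt M$. (For odd $L$, the signs are read off from $m$.) We show that low-degree polynomials have vanishing correlation with this tensor. The main theorem does not use this appendix.

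**Proposition E.1.** *Suppose that $\nu$ is the convolution of some law with $\mathcal N(0,\sigma_0^2)$, where $\sigma_0>0$. Let $R$ be Haar distributed, and let $Z$ consist of $n\le M^{L/2-c}$ ICA samples, where $c>0$. There is $c'>0$ such that, for large $M$, every tensor-valued polynomial $\Phi$ of degree $D\le M^{c'}$ with $\mathbb E\|\Phi(Z)\|_F^2\le1$ satisfies*
$$\mathbb E\Big\langle\Phi(Z),\sum_kr_k^{\otimes L}\Big\rangle\le M^{3/8}.$$

*Proof.* Averaging $\Phi$ over rotations preserves the left side and does not increase the norm. So we may assume that $\Phi(XO^\top)=O^{\otimes L}\Phi(X)$ for all orthogonal $O$, and that $R=I$.

The tensor $\nabla^j\Phi$ has $j$ row indices in $[n]$ and $p=j+L$ column indices in $[M]$. Put $\Lambda=4(D+L)/\sigma_0$. Bessel's inequality in the Gaussian component gives
$$\|\mathbb E\nabla^j\Phi\|_F\le\sqrt{j!}\,\sigma_0^{-j}\le\Lambda^p\quad\text{for }j\le D,$$
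and the tensor vanishes for $j>D$.

For a partition $\pi$ of the $p$ column indices, let $\Theta(\pi)$ be the sum of $\mathbb E\nabla^j\Phi$ over all assignments of these indices that are constant on each block. It is a tensor in the row indices. Define
$$a(p,b)=M^{p/4-b}\max_{\pi\text{ with }b\text{ blocks}}\|\Theta(\pi)\|_F .$$
We prove $a(p,b)\le\Lambda^{2p-b}$ by downward induction on $b$. We may assume $p\le D+L$. If $b\ge p/2$, Cauchy–Schwarz gives $a(p,b)\le M^{p/4-b/2}\Lambda^p\le\Lambda^{2p-b}$.

Now let $b<p/2$. Then $\pi$ has a block $\mathcal B$ of size at least three. Fix a position $s_0\in\mathcal B$. For $k,k'\in[M]$, let $E=e_ke_{k'}^\top-e_{k'}e_k^\top$, and let $E^{(s)}$ denote its action on the $s$-th column index. Differentiating the equivariance relation gives
$$\sum_{s=1}^pE^{(s)}\nabla^j\Phi=\sum_{i=1}^n(X_{ik'}\partial_{ik}-X_{ik}\partial_{ik'})\nabla^j\Phi .$$
Take expectations. Set the index at $s_0$ to $k$, set the other indices in $\mathcal B$ to $k'$, and sum over $k$, $k'$ and the values of the other blocks.

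On the left there are three kinds of terms.

- The term $s=s_0$ equals $(M-1)\Theta(\pi)$.
- Any other $s\in\mathcal B$ gives $\Theta(\pi)-\Theta(\pi')$, where $\pi'$ splits $\{s_0,s\}$ off from $\mathcal B$ and has $b+1$ blocks.
- Any $s\notin\mathcal B$ gives a difference of two terms whose partitions have $b$ blocks.

On the right, use the cumulant expansion
$$\mathbb E[xP(x)]=\sum_{r\ge2}\frac{\kappa_r}{(r-1)!}\,\mathbb EP^{(r-1)}(x),$$
valid for polynomials $P$. Here $\kappa_r$ are the cumulants of $\nu$, and $|\kappa_r|/(r-1)!\le C^r$. The terms with $r=2$ cancel, and $\kappa_r=0$ for $2<r<L$. Each $r\ge L$ gives two terms with $p+r$ column indices and $b+1$ blocks. Their $r$ new row indices are all equal to $i$, and the sum over $i$ costs a factor $\sqrt n$ by Cauchy–Schwarz.

Since $M-1-2p\ge M/2$, we obtain
$$a(p,b)\le2p\,a(p,b+1)+4\sqrt n\sum_{r\ge L}C^rM^{-r/4}\,a(p+r,b+1).$$
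By the induction hypothesis, this is at most
$$\Lambda^{2p-b}\Big(\frac{2p}\Lambda+4\sqrt n\sum_{r\ge L}\big(C\Lambda^2M^{-1/4}\big)^r\Big).$$
The first term in the bracket is at most $1/2$. The second is $O(M^{-c/2}\Lambda^{2L})=o(1)$ when $c'$ is small. This completes the induction.

The quantity in the proposition is at most $M^{1-L/4}a(L,1)\le M^{1/4}\Lambda^{2L}$, which is at most $M^{3/8}$ for small $c'$. ∎
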